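# Box UCB Is Exactly Minimax over Spherical Action Sets up to Dimension Nine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over spherical action sets, linear Thompson sampling (TS) and the upper confidence bound algorithm with a box-shaped confidence set (Box UCB) gather information at the same rate and pay the same price for it. They differ in the signs of their perturbations, which TS draws at random and Box UCB chooses optimistically. We ask whether these signs affect regret, and show that they change its leading constant. In dimension $n$, with noise level $\sigma$ and $\delta$ polynomially small in the horizon $T$, the least regret that a policy can guarantee with probability $1-\delta$ is asymptotic to $\sigma\sqrt{2(n-1)T\log(1/\delta)}$. A suitably tuned Box UCB attains this value if and only if $n\le 9$, and it needs neither a burn-in nor the horizon to do so. TS misses it in every dimension.

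## 1 Introduction

Exploration has a size and a direction. Güçlü, Bose and Birge [1] recently showed that its size settles the order of regret over spherical action sets, and that optimism can be left out of the analysis. They obtain the same guarantee for a randomized and an optimistic algorithm, and observe nearly identical regret curves. We ask what, if anything, is left for optimism to do.

An agent picks unit vectors $a_t\in\mathbb R^n$ and observes $Y_t=\theta^{\star\top}a_t+\varepsilon_t$. Its regret against a parameter $\theta$ is
$$\mathscr R_\theta(T):=\sum_{t=1}^T r_\theta(a_t),\qquad r_\theta(a):=\|\theta\|-\theta^\top a .$$
For a fixed $\lambda>0$, let $A_t:=\sum_{s\le t}a_sa_s^\top$, $V_t:=\lambda I+A_t$ and $\widehat\theta_{t+1}:=V_t^{-1}\sum_{s\le t}a_sY_s$. The matrix $V_t$ has eigenvalues $\lambda_{1,t}\le\dots\le\lambda_{n,t}$ and orthonormal eigenvectors $v_{i,t}$. Both algorithms have a radius $\rho$ and play
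$$a_t=\frac{\widetilde\theta_t}{\|\widetilde\theta_t\|},\qquad \widetilde\theta_t=\widehat\theta_t+\rho\sum_{i=1}^n\frac{\eta_{i,t}}{\sqrt{\lambda_{i,t-1}}}\,v_{i,t-1}.$$

- **Box UCB** [1] takes $\eta_{i,t}=\operatorname{sign}(v_{i,t-1}^\top\widehat\theta_t)\in\{\pm1\}$, with ties broken by a fixed rule. This selects the vertex of largest norm of a box around $\widehat\theta_t$.
- **TS** [2] takes independent standard normal $\eta_{i,t}$.

As in [1], we judge a policy by the regret it guarantees with high probability. Put $m:=n-1$ and $\beta:=\sigma\sqrt{2\log(1/\delta)}$. We show that the best possible guarantee at confidence $1-\delta$ is $(1+o(1))\beta\sqrt{mT}$. We then compare both algorithms with
$$\sqrt{T/2}\,\Big(m\rho+\frac{\beta^2}{2\rho}\Big),\tag{1}$$
whose two terms are the costs of acquiring information and of insufficient precision. TS exceeds (1) by a constant factor whenever $\rho\asymp\beta$. Box UCB attains (1) precisely when $\rho/\beta$ tends to a limit of at least $1/4$. The minimum of (1) is $\beta\sqrt{mT}$, reached at $\rho=\beta/\sqrt{2m}$, and $1/\sqrt{2m}\ge1/4$ if and only if $n\le9$.

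Here is the informal reason. Suppose the estimate is off by $\zeta/\sqrt{\lambda_i}$ along the $i$th eigenvector. The error is most harmful when it points away from the past actions, and that is the side the optimistic sign selects. Box UCB therefore pays in proportion to $(\zeta-\rho)^2$, while TS pays $\zeta^2+\rho^2$ on average. Staying within (1) allows a payment of $\rho^2+\zeta^2/2$. TS always exceeds this allowance, and Box UCB meets it when $\zeta\le4\rho$. At confidence $1-\delta$, errors up to $\zeta=\beta$ must be covered.

Earlier high-probability guarantees concern orders of growth. The bounds for UCB [3] and for uninflated TS on curved sets [4] are $\mathcal O(n\sqrt T\log T)$. The bound in [1] is $\mathcal O(\sqrt T\log T)$ for fixed $n$, under a burn-in condition. Ben Yahmed et al. [5] allow any radius in ellipsoidal UCB and obtain $\mathcal O(n\sqrt{T\log T})$ at the standard one, up to iterated logarithms. Fan, Tan and Wei [6] find the exact limiting design matrix of ellipsoidal UCB. Phased policies achieve the optimal order of expected regret [7, 8], and regret tails are studied in [9, 10]. Exact constants have been obtained for Bayes regret in high dimension [11] and for UCB with small gaps [12]. We know of no earlier result that separates the two algorithms of [1], or that finds a critical dimension for either.

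Our proofs borrow several ideas. Section 3 sharpens the self-correction argument of [1] and uses the method of mixtures [3, 13]. Section 4 tilts a likelihood by an accumulated cost, as in risk-sensitive control [14]. The lower bounds use a change of measure in the manner of Lai and Robbins [15].

In summary, we prove (i) the exact minimax benchmark, (ii) a sharp self-correction rate shared by both algorithms, without burn-in, (iii) that Box UCB attains (1) for radii of at least $\beta/4$, and (iv) that smaller boxes and TS do not.

## 2 A Benchmark for High-Probability Regret

Let $\mathcal F_t$ be the history after round $t$, and write $\|x\|_B^2:=x^\top Bx$.

**Assumption 2.1.** The environment satisfies:

1. $n\ge2$, and $\theta^\star$ lies in a compact set $\Theta$ with nonempty interior and $0\notin\Theta$.
2. $\mathbb E[e^{x\varepsilon_t}\mid\mathcal F_{t-1},a_t]\le e^{\sigma^2x^2/2}$ for all $x\in\mathbb R$.
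3. $\delta=e^{-L}$ with $L\asymp\log T$, so that $\beta^2=2\sigma^2L$.

Limits are taken as $T\to\infty$, possibly along a subsequence, with $n,\sigma,\lambda,\Theta$ fixed. The symbol $\widetilde{\mathcal O}$ hides powers of $\log T$. *Gaussian noise* means i.i.d. $\mathcal N(0,\sigma^2)$ noise. The normalized guarantee of a policy $\pi$ is
$$K_T(\pi):=\frac1{\beta\sqrt T}\inf\Big\{x:\ \sup_{\theta\in\Theta}\mathbb P_\theta\{\mathscr R_\theta(T)>x\}\le e^{-L}\Big\}.$$

Let $q_t(\theta):=\|\theta\|^2-(a_t^\top\theta)^2$ be the squared distance from $\theta$ to the line through $a_t$, and let
$$Q_t(\theta):=\sum_{s\le t}q_s(\theta)=\theta^\top(tI-A_t)\theta .$$
Direct expansion gives
$$2\|\theta\|\,\mathscr R_\theta(T)=Q_T(\theta)+\sum_{t\le T}r_\theta(a_t)^2 .\tag{2}$$
If $S=\|\phi\|>0$, $u_1,\dots,u_m$ is an orthonormal basis of $\phi^\perp$, and $z\perp\phi$, then
$$\sum_{i=1}^m u_i^\top A_Tu_i=\frac{Q_T(\phi)}{S^2}\le\frac{2\mathscr R_\phi(T)}S,\tag{3}$$
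$$\mathscr R_{\phi+z}(T)=\mathscr R_\phi(T)+T\Big(\sqrt{S^2+\|z\|^2}-S\Big)-\sum_{t\le T}z^\top a_t .\tag{4}$$

**Lemma 2.2.** *Let the noise be Gaussian, and let $\mathbb P'$ be the law under which $Y_t=\theta^\top a_t-y_t+\varepsilon_t$, where $y_t$ is a function of $(t,a_t)$. Suppose that for a fixed $\alpha>0$, the event*
$$\Big\{\mathscr R_\theta(T)>x,\ \sum_{t\le T}y_t^2\le(1-\alpha)\beta^2\Big\}$$
*has $\mathbb P'$-probability bounded away from zero. Then $\mathbb P_\theta\{\mathscr R_\theta(T)>x\}>e^{-L}$ for large $T$. Here $\theta$, $x$ and $y_t$ may depend on $T$.*

*Proof.* We have $\log(d\mathbb P_\theta/d\mathbb P')=\sum_t(2y_t\varepsilon_t-y_t^2)/(2\sigma^2)$. On the event, $\sum_ty_t\varepsilon_t$ equals the martingale $\sum_ty_t\varepsilon_t\mathbb I\{\sum_{s\le t}y_s^2\le\beta^2\}$, whose variance is at most $\sigma^2\beta^2$. By Chebyshev's inequality, the likelihood ratio is at least $e^{-(1-\alpha)L-\mathcal O(\sqrt L)}$ on a part of the event that carries half of its $\mathbb P'$-probability. ∎

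**Theorem 2.3.** *Under Assumption 2.1 with Gaussian noise, $\inf_\pi K_T(\pi)\to\sqrt m$.*

*Proof.* We bound the limit from both sides.

• *Step 1. Lower bound.* Fix $\alpha\in(0,1)$ and suppose that, along a subsequence, some policies guarantee $x:=(1-\alpha)\beta\sqrt{mT}$. Fix $\phi$ in the interior of $\Theta$, put $S=\|\phi\|$, and choose an integer $N$ with $(1-\alpha)(1+1/N)^2<1$. For $j=1,\dots,N+1$, define $h_j>0$ by $T(\sqrt{S^2+h_j^2}-S)=jx/N$. Then $h_j^2\sim2Sjx/(NT)\to0$.

With $\mathbb P_\phi$-probability at least $1/2$, we have $R:=\mathscr R_\phi(T)\le x$. On this event, take the least $j$ with $R+jx/N>x$. By (3), some $i$ has $u_i^\top A_Tu_i\le2R/(mS)$. By (4), one of $z=\pm h_ju_i$ has $\mathscr R_{\phi+z}(T)>x$. For large $T$, this $z$ also satisfies
$$\sum_t(z^\top a_t)^2\le(1+o(1))\frac{4R\,(jx/N)}{mT}\le(1+o(1))\frac{(1+1/N)^2x^2}{mT}\le(1-\alpha)\beta^2 .$$
There are only $2m(N+1)$ candidates for $z$, so one of them works with probability bounded away from zero. Lemma 2.2 with $\mathbb P'=\mathbb P_\phi$ and $\theta=\phi+z$ contradicts the guarantee.

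• *Step 2. Upper bound.* We explore and then commit. Put $S=\|\theta^\star\|$. Play each coordinate vector $\lceil\sqrt T\rceil$ times, at a cost of $o(\beta\sqrt T)$. The vector $\check\theta$ of sample means is within $T^{-1/4}\log T$ of $\theta^\star$, except with probability $e^{-\Omega(\log^2T)}$.

Let $b=\check\theta/\|\check\theta\|$, let $u_1,\dots,u_m$ be an orthonormal basis of $b^\perp$, and set $h=T^{-1/8}$ and $J=\beta\sqrt{T/m}/\|\check\theta\|$. Play each action $\sqrt{1-h^2}\,b\pm hu_i$ exactly $\lceil J/(2h^2)\rceil$ times. A pair costs $(1+o(1))Sh^2$, so this phase costs $(1+o(1))\beta\sqrt{mT}/2$.

Differences of sample means give estimates $y_i$ of $u_i^\top\theta^\star$. Their error vector $g$ is conditionally sub-Gaussian with variance proxy $\sigma^2/J$. A finite net of directions shows that $\|g\|^2\le(1+\alpha)\beta^2/J$, except with probability $o(e^{-L})$.

Commit to the direction of $\check\theta+\sum_iy_iu_i$. Its component orthogonal to $\theta^\star$ has length at most $\|g\|+\widetilde{\mathcal O}(T^{-1/2})$. The remaining rounds thus cost at most
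$$(1+\alpha+o(1))\frac{T\beta^2}{2SJ}=(1+\alpha+o(1))\frac{\beta\sqrt{mT}}2.$$
Let $\alpha\downarrow0$. ∎

The policy in Step 2 is tailored to a single horizon, whereas Box UCB and TS use $T$ only through the choice of $\rho$.

## 3 The Information Dynamics

This section treats both algorithms and allows any radius $1\lesssim\rho\lesssim\log T$. Let $W_t:=\sum_{s\le t}\varepsilon_sa_s$. For every deterministic $H\succ0$, the process
$$M_t^H:=\Big(\frac{\det H}{\det(H+A_t)}\Big)^{1/2}\exp\Big(\frac{\|W_t\|^2_{(H+A_t)^{-1}}}{2\sigma^2}\Big)$$
is a nonnegative supermartingale started at one [3, proof of Theorem 1]. Ville's inequality with $H=\lambda I$ gives
$$\mathbb P\Big\{\max_{t\le T}\|W_t\|_{V_t^{-1}}>\tfrac12\log T\Big\}\le e^{-\Omega(\log^2T)} .\tag{5}$$
Define the nested events
$$\mathcal G_t(\theta):=\{\|\widehat\theta_{s+1}-\theta\|_{V_s}\le\log T\text{ for }0\le s\le t\}.$$
Since $\widehat\theta_{t+1}-\theta^\star=V_t^{-1}(W_t-\lambda\theta^\star)$, the event $\mathcal G_T(\theta^\star)$ fails with probability $e^{-\Omega(\log^2T)}$.

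We also need the perturbations to be typical. For an integer $k\ge1$, let
$$\xi_{k,t}:=\sum_{i=1}^n\frac{\lambda_{i,t-1}^{-k-2}}{\operatorname{tr}V_{t-1}^{-k-2}}\min\Big\{\frac{\lambda_{i,t-1}(v_{i,t-1}^\top\widetilde\theta_t)^2}{\rho^2},\ \log T\Big\}.$$
Let $\mathcal E$ be the event that $\|\eta_t\|\le\log T$ for all $t\le T+1$, and that
$$\sum_{s<j\le t}\xi_{k,j}\ge\Big(1-\frac2{\sqrt{\log T}}\Big)(t-s)\quad\text{for all }k,t\le T\text{ and }0\le s\le t-\log^5T .$$
For Box UCB and large $T$, we have $\xi_{k,t}\ge1$, so $\mathcal E$ always holds. For TS, shifting a standard normal variable increases its absolute value stochastically. Hence $\mathbb E[\xi_{k,t}\mid\mathcal F_{t-1}]\ge1-1/\sqrt{\log T}$ for large $T$. The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\mathcal E)\to1$, whatever the law of the rewards.

The next lemma is pathwise. Its error terms are deterministic and uniform in $t$ and $\theta$.

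**Lemma 3.1 (Sharp self-correction).** *There is a fixed power $\ell\ge\log^2T$ of $\log T$ with the following property. For $\theta\in\Theta$, $S=\|\theta\|$ and $0\le t\le T$, on $\mathcal G_t(\theta)\cap\mathcal E$,*
$$\lambda_{1,t}\ge\frac{\sqrt{t+1}}\ell,\qquad \max\big\{\|\widehat\theta_{t+1}-\theta\|^2,\ \|\widetilde\theta_{t+1}-\theta\|^2\big\}\le\frac\ell{\sqrt{t+1}} .\tag{6}$$
*If moreover $t\ge T^{3/4}$, then*
$$\lambda_{1,t}\ge(1-o(1))\,\bar\lambda_t,\qquad \bar\lambda_t:=\frac{\rho\sqrt{2t}}S .\tag{7}$$

*Proof.* Let $\Lambda_{k,t}:=(\operatorname{tr}V_t^{-k})^{-1/k}\le\lambda_{1,t}$. The case $k=1$ is the information variable of [1]. Write $P=V_{t-1}^{-1}$, $\omega=a_t^\top Pa_t\le1/\lambda_{1,t-1}$ and $w=Pa_t/\sqrt{1+\omega}$, so that $V_t^{-1}=P-ww^\top$.

Expand $\operatorname{tr}(P-ww^\top)^k$. Up to sign, a term with $j\ge2$ factors $ww^\top$ equals $\prod_{l=1}^jw^\top P^{k_l-1}w$, where $k_l\ge1$ and $\sum_lk_l=k$. Hölder's inequality bounds it by
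$$(w^\top P^{-1}w)^{j-1}\,w^\top P^{k-1}w\le\omega\, w^\top P^{k-1}w.$$
Therefore
$$\operatorname{tr}V_{t-1}^{-k}-\operatorname{tr}V_t^{-k}\ge k\chi\,a_t^\top P^{k+1}a_t,$$
where $\chi=1/(1+\omega)$ for $k=1$ and $\chi=(1-2^k\omega)_+/(1+\omega)$ for $k\ge2$.

The definition of $\xi_{k,t}$ and the power mean inequality give
$$a_t^\top P^{k+1}a_t\ge\frac{\rho^2\xi_{k,t}}{\|\widetilde\theta_t\|^2}\operatorname{tr}P^{k+2},\qquad \operatorname{tr}P^{k+2}\ge n^{-2/k}(\operatorname{tr}P^k)^{1+2/k}.$$
By convexity of $x\mapsto x^{-2/k}$,
$$\Lambda_{k,t}^2-\Lambda_{k,t-1}^2\ge\frac{2n^{-2/k}\chi\rho^2\,\xi_{k,t}}{\|\widetilde\theta_t\|^2}.\tag{8}$$

On our event, $\|\widetilde\theta_s-\theta\|_{V_{s-1}}\le(1+\rho)\log T$ for $s\le t+1$, so $\|\widetilde\theta_s\|=\widetilde{\mathcal O}(1)$. Summing (8) with $k=1$ proves the first part of (6) for $t\ge\log^5T$, and $\lambda_{1,t}\ge\lambda$ covers smaller $t$. The second part follows after enlarging $\ell$.

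For $\sqrt T\le s\le t$ and fixed $k$, (6) gives $\|\widetilde\theta_s\|=S+o(1)$ and $\chi=1-o(1)$. Summing (8) over these rounds yields $\lambda_{1,t}^2\ge(1-o(1))n^{-2/k}\bar\lambda_t^2$. Since $k$ is arbitrary, (7) follows. ∎

From now on, $t_0:=\lceil T/\ell^4\rceil$. The usual confidence bound loses a term of order $\log T$, which is comparable to $L$. The next lemma reduces this loss to $\log\log T$. A related refinement for ellipsoidal UCB appears in [6].

**Lemma 3.2.** *For each $\theta\in\Theta$ there is a deterministic $H\succ0$ such that, for $t_0\le t\le T$ and on $\mathcal G_t(\theta)\cap\mathcal E$, both $\det V_t/\det H$ and its reciprocal are $\widetilde{\mathcal O}(1)$, and*
$$\exp\Big(\frac{\|W_t\|^2_{V_t^{-1}}}{2\sigma^2(1+\log^{-2}T)}\Big)\le\widetilde{\mathcal O}(1)\,M^H_t .$$
*In particular, if $\mathbb P\{\mathcal G_T(\theta)\}\to1$, then $\max_{t_0\le t\le T}\|W_t\|_{V_t^{-1}}^2=\mathcal O_{\mathbb P}(\log\log T)$.*

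*Proof.* Let $b=\theta/\|\theta\|$ and $H_1=\sqrt T\,I+Tbb^\top$. By (6), $\sum_{s\le t}\|a_s-b\|^2=\widetilde{\mathcal O}(\sqrt T)$. Apply $(x+y)^2\le2x^2+2y^2$ in both directions to obtain
$$V_t\preceq2t\,bb^\top+\widetilde{\mathcal O}(\sqrt T)I,\qquad t\,bb^\top\preceq2V_t+\widetilde{\mathcal O}(\sqrt T)I .$$
Together with (6), this gives $H_1/\ell'\preceq V_t\preceq\ell'H_1$ for a fixed power $\ell'$ of $\log T$. Take $H=H_1/(\ell'\log^2T)$. Then $H+A_t\preceq(1+\log^{-2}T)V_t$, which proves the first claims. The last follows from Ville's inequality. ∎

## 4 Analysis of Box UCB

Nothing so far distinguishes the two algorithms. The optimistic signs enter in Step 2 of the next proof.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\rho/\beta\to c\in(0,\infty)$. Then*
$$\limsup_{T\to\infty}K_T(\text{Box UCB})\le\frac1{\sqrt2}\Big(mc+\frac\vartheta c\Big),\qquad\vartheta:=\max\Big\{\frac12,\ 1-2c\Big\}.$$

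*Proof.* Fix $\alpha\in(0,1)$, and write $S=\|\theta^\star\|$ and $\mathcal G_t=\mathcal G_t(\theta^\star)$. Constants may depend on $\alpha$. All estimates are uniform in $\theta^\star\in\Theta$ and $t_0\le t\le T$.

The matrix $D_t:=tI-A_t$ of the form $Q_t$ has the same eigenvectors as $V_t$. Its eigenvalues lie between $\sum_{i\le m}(\lambda_{i,t}-\lambda)$ and $t$. By Lemma 3.1, there is thus a deterministic $\underline\lambda_t=(1-o(1))\bar\lambda_t$, with a factor that does not depend on $t$, such that on $\mathcal G_t$,
$$\lambda_{1,t}\ge\underline\lambda_t,\qquad Q_t(\widehat\theta_{t+1})\ge mS^2\underline\lambda_t .\tag{9}$$
Define the normalized excess cost
$$G_t(\theta):=\frac{Q_t(\theta)-mS^2\underline\lambda_t}{\kappa_t},\qquad\kappa_t:=\frac{\sqrt2\,\vartheta S}\rho\big(\sqrt t+\alpha\sqrt T\big).$$
We will prove that
$$\mathbb P\{G_T(\theta^\star)\ge\beta^2\}\le e^{-L+o(L)} .\tag{10}$$

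This suffices. On $\mathcal G_T$, (6) gives $\sum_tr_{\theta^\star}(a_t)^2=\widetilde{\mathcal O}(1)$. So by (2) and (10), except with probability $e^{-L+o(L)}$,
$$\mathscr R_{\theta^\star}(T)\le\frac{mS^2\bar\lambda_T+\kappa_T\beta^2}{2S}+\widetilde{\mathcal O}(1)=\sqrt{T/2}\,\Big(m\rho+(1+\alpha)\frac{\vartheta\beta^2}\rho\Big)+\widetilde{\mathcal O}(1).$$
Apply this with $(1+\alpha)L$ in place of $L$, and let $\alpha\downarrow0$. The theorem follows because its bound is continuous in $c$.

• *Step 1. A potential.* Let
$$\mathcal L_t(\theta):=\exp\Big(\frac{\|\theta^\star-\widehat\theta_{t+1}\|_{V_t}^2-\|\theta-\widehat\theta_{t+1}\|^2_{V_t}}{2\sigma^2}\Big).$$
The least-squares identity gives $\mathcal L_{t+1}(\theta)/\mathcal L_t(\theta)=\exp\{(2y\varepsilon_{t+1}-y^2)/(2\sigma^2)\}$, where $y=(\theta-\theta^\star)^\top a_{t+1}$. Hence $\mathcal L_t(\theta)$ is a supermartingale for each $\theta$. Set
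$$Z_t(\nu):=\int_{\mathbb R^n}\mathcal L_t(\theta)\exp\Big(\frac{\nu\,(G_t(\theta)-\beta^2)}{2\sigma^2}\Big)d\theta,\qquad Z_t^*:=\min_{0\le\nu\le1}Z_t(\nu).$$

Since $\vartheta\ge1/2$, we have $\kappa_t\ge(1+\alpha)t/\bar\lambda_t$. So on $\mathcal G_t$ and for large $T$,
$$V_t-\nu D_t/\kappa_t\succeq(\alpha/4)\bar\lambda_tI\qquad\text{for }0\le\nu\le1,\tag{11}$$
and the integrand is proportional to a Gaussian density. Let $\nu_t$ be the smallest minimizer, and let $\langle\cdot\rangle$ denote expectation over $\theta$ under the density with $\nu=\nu_t$.

The action $a_{t+1}$, and hence the function $G_{t+1}$, is $\mathcal F_t$-measurable. Tonelli's theorem therefore gives, on $\mathcal G_t$,
$$\mathbb E[Z^*_{t+1}\mathbb I_{\mathcal G_{t+1}}\mid\mathcal F_t]\le Z_t^*\,\langle e^\Delta\rangle,\qquad\Delta:=\frac{\nu_t(G_{t+1}-G_t)}{2\sigma^2}.\tag{12}$$
If $\nu_t=0$, the factor is one. In Steps 2 and 3, assume $\nu_t>0$. Then $Z_t'(\nu_t)\le0$, which says that $\langle G_t\rangle\le\beta^2$.

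• *Step 2. The tilted mean lies on the optimistic side.* Use coordinates in the eigenbasis of $V_t$, and drop time indices. Let $d_i$ be the eigenvalues of $D_t$, and let $\mu=\nu_t/\kappa_t$. The tilted law has covariance $\sigma^2(V_t-\mu D_t)^{-1}$ and mean $\bar\theta=\widehat\theta+z$, where
$$z_i=\frac{\mu d_i}{\lambda_i-\mu d_i}\,\widehat\theta_i,\qquad\lambda_iz_i=\mu d_i\bar\theta_i .$$
Thus $z_i$ is zero or has the sign of $\widehat\theta_i$, which is the sign that Box UCB plays. With $\zeta_i:=\sqrt{\lambda_i}\,|z_i|$, it follows that
$$\|\bar\theta-\widetilde\theta_{t+1}\|^2=\sum_{i=1}^n\frac{(\zeta_i-\rho)^2}{\lambda_i}.\tag{13}$$

The common sign also gives $\bar\theta_iz_i\le\bar\theta_i^2-\widehat\theta_i^2$. Using $\nu_t\le1$, (9) and Jensen's inequality, we obtain
$$\sum_{i=1}^n\zeta_i^2=\mu\sum_{i=1}^nd_i\bar\theta_iz_i\le\frac{Q_t(\bar\theta)-Q_t(\widehat\theta)}{\kappa_t}\le\langle G_t\rangle\le\beta^2 .\tag{14}$$

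• *Step 3. The drift.* From the definitions,
$$\kappa_{t+1}(G_{t+1}-G_t)=q_{t+1}-mS^2(\underline\lambda_{t+1}-\underline\lambda_t)-(\kappa_{t+1}-\kappa_t)G_t,\tag{15}$$
and
$$S^2(\underline\lambda_{t+1}-\underline\lambda_t)\sim\frac{\rho^2}{\bar\lambda_t},\qquad\kappa_{t+1}-\kappa_t\sim\frac\vartheta{\bar\lambda_t}.$$

We have $q_{t+1}(\theta)\le\|\theta-\widetilde\theta_{t+1}\|^2$. By (11), the covariance contributes $\mathcal O(1/\bar\lambda_t)$ to $\langle q_{t+1}\rangle$. The term $i=n$ in (13) is $\widetilde{\mathcal O}(1/T)$, because $\lambda_n\ge t/n$. Hence (9) and (13)–(15) give
$$\begin{aligned}\bar\lambda_t\kappa_{t+1}\langle G_{t+1}-G_t\rangle&\le\sum_{i=1}^m\big[(\zeta_i-\rho)^2-\rho^2-\vartheta\zeta_i^2\big]+o(L)\\&=\sum_{i=1}^m\zeta_i\big[(1-\vartheta)\zeta_i-2\rho\big]+o(L)\ \le\ o(L).\end{aligned}$$
The last inequality uses $\zeta_i\le\beta$ and $1-\vartheta\le2c$. Since $\bar\lambda_t\kappa_{t+1}\ge\alpha\sqrt{tT}$, we conclude that $\langle\Delta\rangle\le o(L)/\sqrt{tT}$.

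For the second-order term, write $\theta=\bar\theta+\sigma(V_t-\mu D_t)^{-1/2}g$ with $g$ standard normal. By (11), (13) and (14),
$$q_{t+1}(\theta)\le\widetilde{\mathcal O}(T^{-1/2})(1+\|g\|^2),\qquad Q_t(\theta)\le2Q_t(\bar\theta)+2t\|\theta-\bar\theta\|^2\le\widetilde{\mathcal O}(T^{1/2})(1+\|g\|^2).$$
Then (15) gives $|\Delta|\le\widetilde{\mathcal O}(1/T)(1+\|g\|^2)$. The inequality $e^\Delta\le1+\Delta+\Delta^2e^{|\Delta|}$ yields
$$\langle e^\Delta\rangle\le1+\frac{o(L)}{\sqrt{tT}}+\widetilde{\mathcal O}(T^{-2}).$$
Iterating (12), we arrive at
$$\mathbb E[Z_T^*\mathbb I_{\mathcal G_T}]\le e^{o(L)}\,\mathbb E[Z^*_{t_0}\mathbb I_{\mathcal G_{t_0}}].\tag{16}$$

• *Step 4. The two endpoints.* On $\mathcal G_{t_0}$, (6) gives $Q_{t_0}(\widehat\theta_{t_0+1})\le8\ell\sqrt{t_0}$ and $D_{t_0}\preceq\ell\sqrt{t_0}\,V_{t_0}$. The choice of $t_0$ makes $\ell\sqrt{t_0}=o(\kappa_{t_0})$. Therefore $G_{t_0}(\theta)\le1+\frac12\|\theta-\widehat\theta_{t_0+1}\|^2_{V_{t_0}}$ for all $\theta$, and
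$$Z^*_{t_0}\le Z_{t_0}(1)\le\frac{\mathcal O(1)\,e^{-L}}{\sqrt{\det V_{t_0}}}\exp\Big(\frac{\|\theta^\star-\widehat\theta_{t_0+1}\|^2_{V_{t_0}}}{2\sigma^2}\Big)\le\frac{\widetilde{\mathcal O}(1)\,e^{-L}M^H_{t_0}}{\sqrt{\det H}}.$$
The last step is Lemma 3.2. It uses that, on $\mathcal G_{t_0}$, the squared norm in the exponent is at most $\log^2T$ and differs from $\|W_{t_0}\|^2_{V_{t_0}^{-1}}$ by $o(1)$.

At time $T$, suppose that $\mathcal G_T$ holds and $G_T(\theta^\star)\ge\beta^2$. The function $G_T$ is convex and $\mathcal L_T(\theta^\star)=1$. So for every $\nu$, the integrand of $Z_T(\nu)$ at $\theta^\star+x$ is at least $\exp(-\|x\|^2_{V_T}/(2\sigma^2)+p^\top x)$ for some vector $p$. Hence
$$Z_T^*\ge\frac{(2\pi\sigma^2)^{n/2}}{\sqrt{\det V_T}}\ge\frac1{\widetilde{\mathcal O}(1)\sqrt{\det H}}.$$
Markov's inequality, (16), $\mathbb EM^H_{t_0}\le1$ and $\mathbb P(\mathcal G_T^c)\le e^{-\Omega(\log^2T)}$ now prove (10). ∎

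## 5 Analysis of Thompson Sampling and of Small Boxes

For the converse, we let the rewards imitate a wrong parameter until shortly before the horizon. The algorithm is then left with a large error, and we measure how quickly it moves its actions to compensate. Define
$$F(c):=\frac1{\sqrt2}\Big(mc+\frac1{2c}\Big),$$
which is (1) divided by $\beta\sqrt T$.

**Theorem 5.1.** *Suppose Assumption 2.1 holds with Gaussian noise and $\rho/\beta\to c\in(0,\infty)$. Both algorithms satisfy $\liminf K_T\ge F(c)$. The inequality is strict for TS at every $c$, and for Box UCB when $c<1/4$.*

*Proof.* Fix $\alpha\in(0,1/2)$ and an interior point $\phi$ of $\Theta$. Put $S=\|\phi\|$, $\bar\lambda_t=\rho\sqrt{2t}/S$ and $\tau=\lfloor(1-\alpha)T\rfloor$. Below, $C$ denotes constants that do not depend on $\alpha$ or $T$.

Choose an orthonormal basis $u_1,\dots,u_m$ of $\phi^\perp$, with the sign of $u_1$ such that
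$$\mathbb P_\phi\Big\{\sum_{t\le\tau}u_1^\top a_t\le0\Big\}\ge\frac12 .\tag{17}$$
Let $z=hu_1$ with $h^2=(1-\alpha^2)\beta^2/\bar\lambda_\tau$. Then $\theta:=\phi+z$ lies in $\Theta$ for large $T$.

Let $\mathbb P'$ use the parameter $\phi$ through round $\tau$ and $\theta$ afterwards. This is the law in Lemma 2.2 with $y_t=z^\top a_t\,\mathbb I\{t\le\tau\}$. Unless stated otherwise, the estimates below hold with $\mathbb P'$-probability tending to one. Write $e_t=\widehat\theta_t-\phi$ and $p_t=\widetilde\theta_t-\widehat\theta_t$. We will repeatedly use
$$\sum_{i=1}^m(u_i^\top a_t)^2=\frac{q_t(\phi)}{S^2}\le\frac{\|e_t+p_t\|^2}{S^2}.\tag{18}$$

• *Step 1. Before the change.* Up to time $\tau$, the law is $\mathbb P_\phi$, so Lemmas 3.1 and 3.2 apply with reference point $\phi$. By (6), the first $t_0$ rounds contribute $o(\sqrt T)$ to the sum of (18). For $t_0<t\le\tau$, uniformly,
$$\|e_t\|^2=\frac{\mathcal O_{\mathbb P}(\log\log T)}{\bar\lambda_t},\qquad\|p_t\|^2\le(1+o(1))\frac{\rho^2}{\bar\lambda_t}\sum_{i\le m}\eta_{i,t}^2+\widetilde{\mathcal O}(1/T).\tag{19}$$
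Note that $\rho^2\sum_{t\le\tau}1/\bar\lambda_t\sim S^2\bar\lambda_\tau$ and $\rho^2\gg\log\log T$. Chebyshev's inequality for the $\eta_{i,t}^2$ then gives
$$\sum_iu_i^\top A_\tau u_i\le(1+o_{\mathbb P}(1))\,m\bar\lambda_\tau.$$
By (7), each summand is at least $(1-o(1))\bar\lambda_\tau$. Consequently,
$$u_i^\top A_\tau u_i=(1+o_{\mathbb P}(1))\bar\lambda_\tau\quad\text{for all }i,\qquad\sum_ty_t^2\le(1-\alpha^2/2)\beta^2 .\tag{20}$$

• *Step 2. After the change.* Under $\mathbb P'$, for every $t$,
$$\widehat\theta_{t+1}-\theta=V_t^{-1}(W_t-\lambda\theta-A_{t\wedge\tau}z),\qquad\|A_{t\wedge\tau}z\|_{V_t^{-1}}\le\|z\|_{A_\tau}\le\beta .$$
With (5), this shows that $\mathcal G_T(\theta)$ holds. So Lemmas 3.1 and 3.2 apply through time $T$ with reference point $\theta$, whose norm is $S+o(1)$.

For $t\ge\tau$, let $I_t=z^\top(A_t-A_\tau)z$. The identity $e_{t+1}=V_t^{-1}(W_t-\lambda\phi+(A_t-A_\tau)z)$ gives, uniformly,
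$$\|e_{t+1}\|_{V_t}\le\sqrt{I_t}+o_{\mathbb P}(\beta).$$
Since $h^2/\bar\lambda_\tau\le C/T$, (7) and (18) imply
$$I_t-I_{t-1}\le\frac CT\big(I_{t-1}+\beta^2(1+\|\eta_t\|^2)\big).$$
We have $I_\tau=0$ and $\sum_{t>\tau}\|\eta_t\|^2\le2n\alpha T$. Grönwall's inequality yields $I_T\le C\alpha\beta^2$, and thus
$$\|e_t\|^2\le C\alpha\beta^2/\bar\lambda_T\qquad\text{for }\tau<t\le T.\tag{21}$$

• *Step 3. The compensation.* Let $B:=\sum_{t>\tau}z^\top a_t$.

For Box UCB, $\|p_t\|^2\le(1+C\alpha)m\rho^2/\bar\lambda_T$ when $t>\tau$. Combining this with (18) and (21) gives
$$\sum_{i=1}^mu_i^\top(A_T-A_\tau)u_i\le(m\alpha/2+C\alpha^{3/2})\bar\lambda_T .$$
By (7) and (20), every summand is at least $(\alpha/2-o_{\mathbb P}(1))\bar\lambda_T$. The summand with $i=1$ is therefore at most $(\alpha/2+C\alpha^{3/2})\bar\lambda_T$. The Cauchy–Schwarz inequality gives
$$B\le\beta\sqrt T\,\big(\alpha/\sqrt2+C\alpha^{3/2}\big).\tag{22}$$

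For TS, we use $z^\top a_t=z^\top(e_t+p_t)/\|\widetilde\theta_t\|$. By (6), the numerator is $\widetilde{\mathcal O}(T^{-1/2})$ and the denominator is $S+\widetilde{\mathcal O}(T^{-1/4})$. Hence
$$B=S^{-1}\sum_{t>\tau}z^\top(e_t+p_t)+\widetilde{\mathcal O}(T^{1/4}).$$
The sum $\sum_{t>\tau}z^\top p_t$ is a martingale with variance at most $T\rho^2h^2/\lambda=\widetilde{\mathcal O}(\sqrt T)$, so it is $o_{\mathbb P}(\sqrt T)$. Applying (21) to the other sum gives
$$B\le C\alpha^{3/2}\beta\sqrt T .\tag{23}$$

• *Step 4. The regret.* By (3) and (7),
$$\mathscr R_\phi(T)\ge(1-o(1))\frac{mS\bar\lambda_T}2=(1-o(1))\,\beta\sqrt T\,\frac{mc}{\sqrt2}.$$
Also,
$$T\big(\sqrt{S^2+h^2}-S\big)\sim\frac{Th^2}{2S}\sim\frac{\beta\sqrt T}{2\sqrt2\,c}\cdot\frac{1-\alpha^2}{\sqrt{1-\alpha}} .$$
Insert these estimates and (17), (22), (23) into (4). With $\mathbb P'$-probability at least $1/2-o(1)$, both (20) and
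$$\frac{\mathscr R_\theta(T)}{\beta\sqrt T}>F(c)+\frac\alpha{\sqrt2}\Big(\frac1{4c}-\iota\Big)-C\alpha^{3/2}$$
hold, where $\iota=1$ for Box UCB and $\iota=0$ for TS. By Lemma 2.2, the right-hand side is a lower bound on $\liminf K_T$. Letting $\alpha\downarrow0$ gives $F(c)$. If $1/(4c)>\iota$, a small fixed $\alpha$ gives strictly more. ∎

## 6 What Happens in Dimension Ten?

We now optimize over the radius.

**Corollary 6.1.** *Suppose Assumption 2.1 holds with Gaussian noise, and consider radii $1\lesssim\rho\lesssim\log T$.*

1. *If $n\le9$, Box UCB with $\rho=\sigma\sqrt{\log(1/\delta)/(n-1)}$ is exactly minimax, that is, $K_T\to\sqrt m$.*
2. *If $n\ge10$, Box UCB has $\liminf K_T>\sqrt m$ for every sequence of radii.*
3. *For every $n\ge2$, TS has $\liminf K_T>\sqrt m$ for every sequence of radii.*

*Proof.* Passing to a subsequence, we may assume $\rho/\beta\to c\in[0,\infty]$. For $0<c<\infty$, we have $F(c)\ge\sqrt m$, with equality only at $c=1/\sqrt{2m}$. This value is at least $1/4$ exactly when $m\le8$. The claims then follow from Theorems 2.3, 4.1 and 5.1.

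It remains to show that $K_T\to\infty$ in the two extreme cases. Fix an interior point $\phi$ and put $S=\|\phi\|$. If $c=\infty$, then (3) and (7) give $\mathscr R_\phi(T)\ge(1-o(1))m\rho\sqrt{T/2}\gg\beta\sqrt T$ with $\mathbb P_\phi$-probability tending to one.

If $c=0$, then (18) and (19), with $\tau$ replaced by $T$, give
$$Q_T(\phi)=\mathcal O_{\mathbb P}\big((\rho^2+\log\log T)\sqrt T/\rho\big)=o_{\mathbb P}(\beta\sqrt T)$$
under $\mathbb P_\phi$. Take $z=\pm hu_1$ with $h^2=\Gamma\beta/\sqrt T$, where $\Gamma$ is any constant. Then $\sum_t(z^\top a_t)^2=o_{\mathbb P}(\beta^2)$ by (3). By (4), one of the two signs gives $\mathscr R_{\phi+z}(T)\ge(1-o(1))\Gamma\beta\sqrt T/(2S)$. Apply Lemma 2.2 and let $\Gamma\to\infty$. ∎

The optimal radius depends on neither $T$ nor $\|\theta^\star\|$, so a single run is optimal at many horizons at once.

**Corollary 6.2.** *Suppose parts 1 and 2 of Assumption 2.1 hold and $n\le9$. Fix $0<\gamma_1<\gamma_2$, and run Box UCB with $\rho=\sigma\sqrt{\log(1/\delta)/(n-1)}$. As $\delta\to0$, with probability at least $1-\delta$,*
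$$\mathscr R_{\theta^\star}(t)\le(1+o(1))\,\sigma\sqrt{2(n-1)\,t\log(1/\delta)}\qquad\text{for all }\delta^{-\gamma_1}\le t\le\delta^{-\gamma_2}.$$

*Proof.* Cover the range by $\mathcal O(\log(1/\delta))$ horizons in geometric progression with ratio $1+\alpha$. Apply Theorem 4.1 at each of them with $L=(1+\alpha)\log(1/\delta)$. The bound is uniform over these horizons, since the theorem holds along every sequence of them. Take a union bound, use the monotonicity of regret in $t$, and let $\alpha\downarrow0$. ∎

The loss just beyond the threshold is small. For $n=10$, the choice $c=1/4$ gives $F(c)\approx3.005$, against the benchmark $3$. In every dimension, $c=1/\sqrt m$ in Theorem 4.1 comes within a factor $\sqrt2$ of the benchmark.

Calibrating the radius for valid confidence sets costs much more. At $\delta=1/T$, the radius $\rho_T\sim\sigma\sqrt{2n\log T}$ of [1] has $c=\sqrt n$. Its exact constant is $F(\sqrt n)$, about $6.7$ times the benchmark when $n=10$. For constant radii, the proof of Corollary 6.1 shows that $K_T\to\infty$.

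## 7 Conclusions

Information growth and the cost of exploration determine the order of regret over spherical action sets, but not its constant at high confidence. Optimistic signs direct the exploration toward the estimation errors that would be most expensive. This makes Box UCB exactly minimax as long as its radius is at least a quarter of the largest plausible error, which is compatible with optimal tuning only up to dimension nine.

Our results are asymptotic in $T$ for fixed $n$, and do not describe short horizons. We have proved that the constants of TS, and of Box UCB with $c<1/4$, strictly exceed $F(c)$, but we have not determined their values. We also leave open the corresponding question for the ellipsoidal confidence set, whose optimistic point does not decouple across eigenvectors.
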